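# Triple Leap: Finding the Weak Pareto Slices of Triobjective Mixed-Integer Programs with an Instance-Optimal Number of Scalarization Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Castro and Wiecek proposed finding the weak Pareto slices of a biobjective mixed-integer program by leaping between slices, and asked how this extends to more objectives. We answer in terms of solver calls. The program may be nonconvex, but has finitely many compact slices in a known box. New slices are found only through an exact black-box solver for max-type scalarizations with tabu constraints, and work on slices already found is not counted. For three objectives we give a tolerance-free algorithm which, on every instance, makes at most a constant times as many calls as the best exact method for that instance. For four or more objectives no such algorithm exists, even for linear programs with integer variables. There the loss is logarithmic in the precision that the instance requires, and we prove upper and lower bounds with this dependence.

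**Keywords:** multiobjective optimization, mixed-integer programming, tabu constraints, instance optimality
**MSC Codes:** 90C11, 90C26, 90C29, 90C60

## 1 Introduction

Fixing the integer variables of a multiobjective mixed-integer program (MOMIP) leaves a continuous problem, whose outcome set is called a slice. In a facility location model, a slice holds the trade-offs that remain once the sites are chosen. A decision maker needs only the slices that contribute to the Pareto set, and every search for a new slice costs a mixed-integer solve. We ask how few solves suffice.

Work on nonlinear MOMIPs mostly approximates the Pareto set [9, 11] or starts from a given collection of slices [3]. Exact methods that exclude known integer assignments by tabu constraints were developed for linear problems [15, 16, 17]. De Castro and Wiecek [8] carried this approach to nonlinear problems with two objectives. Their algorithm, Pareto Leap, alternates a mixed-integer leap problem with a continuous test based on an achievement scalarizing function (ASF). They do not bound the number of subproblems, and they close by asking how the geometry extends, or must change, with more objectives.

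Bounds are known when the Pareto set is finite. For three objectives, Dächert and Klamroth [5] need a number of scalarizations linear in its size; see [14] for more objectives. With continuous variables, the number of Pareto slices gives no bound for the scalarizations studied here (Remark 3.2). We therefore compare an algorithm with the best method for the instance at hand, which is the instance optimality of [12]. Related comparisons exist for the size of approximate Pareto sets [18], for convex biobjective approximation [6], and for imprecise points [7]. We know of none for identifying slices.

Our model counts calls to an exact black-box solver for max-type scalarizations with tabu constraints. These include the ε-constraint, weighted Tchebycheff and leap problems, but not weighted sums. Computations on slices already returned are free. Let $C$ be the fewest calls with which an exact method can finish on a given instance. In this model we prove three results.

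1. With three objectives, our algorithm Triple Leap identifies exactly the weak Pareto slices in at most $400C$ calls (Theorem 4.1). It needs no convexity, general position or tolerance, and slices may cross, touch or coincide. An analogous bound holds when every call is limited to $k$ tabu constraints. With two objectives, $2C$ calls suffice.
2. With four or more objectives, no exact method has a number of calls bounded by any function of $C$ (Theorem 5.1 and Corollary 5.2). For four objectives there are linear instances with $C\le 11$ that force every method, even a randomized one, to make a number of calls proportional to the total number of slices.
3. For any fixed number $p$ of objectives, if $C$ calls can certify the answer with a margin $\eta$, then $O(C\log^{2p+2}(2C)\log(2/\eta))$ calls find it (Theorem 5.3). The dependence on $\eta$ is optimal.

Thus instance-optimal leaping extends to three objectives and no further.

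Several ingredients have precedents. Certificates serve as a benchmark for set intersection in [10]. The count in Lemma 3.10 is essentially the one in [5]. Our splitting rule was suggested by the theorem that the majority tournament of three linear orders has a dominating set of size three [2]. Theorem 5.3 combines dyadic boxes, as in [1], with Clarkson's reweighting [4]. The main new argument is Proposition 3.11.

Section 2 defines the model and Section 3 develops the theory. Section 4 presents the algorithm and an example. Section 5 treats four or more objectives, and Section 6 concludes.

## 2 Preliminaries

For $u,v\in\mathbb R^p$ we write $u<v$ or $u\leqq v$ when the inequality holds in every coordinate. The coordinatewise maximum and minimum are $u\vee v$ and $u\wedge v$, and $[u,v]=\{y\mid u\leqq y\leqq v\}$. The point $y[i:s]$ is $y$ with its $i$th coordinate replaced by $s$. Let $\mathbf 1=(1,\dots,1)$ and $U=[0,1]^p$. A **lower set** is a subset of $U$ that contains $[0,y]$ whenever it contains $y$.

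For $p\ge2$ we consider
$$\min\ f(x,z)=(f_1(x,z),\dots,f_p(x,z))\quad\text{s.t.}\quad (x,z)\in X\subseteq\mathbb R^{n_C}\times\mathbb Z^{n_I}.\tag{MOMIP}$$
The **slice** of an assignment $z$ is $Y(z)=\{f(x,z)\mid (x,z)\in X\}$, and its points are **outcomes**. We identify each slice with its assignment. The following is assumed throughout.

**Assumption 2.1.** Only finitely many slices are nonempty, and each is a compact subset of $U$.

Any known bounds on the objectives can be rescaled to $U$.

**Definition 2.2.** For a set $S$ of assignments, let
$$D(S)=\{y\in U\mid \text{there are no } z\in S \text{ and } w\in Y(z)\text{ with } w<y\},$$
and let $D=D(\mathbb Z^{n_I})$. A slice is a **weak Pareto slice** if it meets $D$.

Each $D(S)$ is a compact lower set. It contains $D$ and every point of $U$ with a zero coordinate. We have $y\in D(S)$ exactly when the continuous **ASF test** $\min_{w\in Y(z)}\max_i(w_i-y_i)$ is nonnegative for all $z\in S$.

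**Definition 2.3.** Let $\sigma(y)=\max_i\sigma_i(y_i)$, where each $\sigma_i:[0,1]\to[-\infty,\infty]$ is nondecreasing and lower semicontinuous. Let $T$ be a set of assignments returned by earlier calls. A **call** solves
$$\min\ \sigma(f(x,z))\quad\text{s.t.}\quad (x,z)\in X,\quad \|z-z'\|_1\ge1\ \ (z'\in T).$$
If the optimal value $\tau$ is less than $\infty$, the solver returns an arbitrary optimal solution, whose slice becomes **known**. Otherwise the call is **infeasible** and $\tau=\infty$. The **region** of the call is $\{y\in U\mid\sigma(y)<\tau\}$.

A region is a lower set and a product of intervals, and only slices in $T$ can meet it. Infinite values of $\sigma_i$ encode bounds on objectives. In particular, the following form of the leap problem of [8] is a call:
$$\min\ f_i(x,z)\quad\text{s.t.}\quad f_j(x,z)\le m_j\ \ (j\ne i),\quad (x,z)\in X,\quad z\notin T.\tag{LEAP$(i,m,T)$}$$

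**Definition 2.4.** A **method** makes calls adaptively and may perform any computation on known slices. It has no other access to the instance. It is **exact** if, whenever it stops, it returns the set of weak Pareto slices, whatever the instance and the solver's choices.

**Definition 2.5.** A **certificate** is a finite sequence of calls, with valid answers, whose regions cover $D$. It is a **$k$-certificate** if $|T|\le k$ in every call, where $k\in\{1,2,\dots,\infty\}$. It is **$\eta$-robust**, for $0<\eta\le1$, if the regions cover every $y\in U$ with $y\leqq y'+\eta\mathbf 1$ for some $y'\in D$. Let $C_k$ be the least length of a $k$-certificate.

Enumerating all slices shows that $C_\infty$ is finite. From now on, $S$ denotes the set of known slices.

## 3 Theoretical Results

We first show that certificates are the right benchmark.

**Proposition 3.1.**

i. Every terminating run of an exact method is a certificate.

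ii. After a certificate, every weak Pareto slice is known and $D(S)=D$.

*Proof.* i. Suppose $y\in D$ lies in no region of the run. Give the slice $\{y\}$ to an assignment whose slice was empty. All answers remain valid, so the same run is possible on the new instance. But $\{y\}$ is a weak Pareto slice of that instance, and the output omits it.

ii. A weak Pareto slice meets a region, so it is tabu in that call and hence known. If $y\notin D$, an outcome $w$ minimizing $\max_i(w_i-y_i)$ satisfies $w<y$ and $w\in D$. Its slice is known, so $y\notin D(S)$. □

A method may try a fixed certificate first and fall back on enumeration. Hence $C_\infty$ is the least number of calls in a terminating run of any exact method, even one tailored to the instance.

**Remark 3.2.** Let $p=2$. Take the segment $y_1+y_2=1$ in $U$ as one slice, together with $M$ copies of the segment $y_1+y_2=1+1/M$. If some copy is never tabu, each region meets the first segment in an interval of $y_1$-length at most $1/M$. So $C_\infty\ge M$, although there is only one weak Pareto slice.

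Our algorithms use two subroutines. The second follows the two phases of [8].

**Definition 3.3.** To **confirm** a point $y$, minimize $\max_i(f_i(x,z)-y_i)$ with $T=\emptyset$. The confirmation **succeeds** if $\tau\ge0$ and **fails** otherwise.

The subroutine PROBE$(i,m)$ returns a value $t$. It stops with $t=\infty$ as soon as one of its calls is infeasible. Otherwise it proceeds as follows.

- If $k=\infty$, solve (LEAP$(i,m,T)$) with $T=S$, and let $w$ be the returned outcome. If $w\in D(T)$, **repeat** with the enlarged $S$. If not, return $t=w_i$ with **witness** $w$.
- If $k<\infty$, start with $T=\emptyset$ and solve (LEAP$(i,m,T)$) $k+1$ times, adding each returned assignment to $T$. Return the last optimal value $t$ with **witness** $w=m[i:t]$.

For the analysis only, fix a $k$-certificate of length $C$. A probe is **exceptional** if its witness lies in a region of this certificate.

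**Lemma 3.4.** The following hold in any run.

i. A confirmation of $y$ succeeds if and only if $y\in D$. A failed one returns a weak Pareto slice outside every set $S'$ with $y\in D(S')$.

ii. The last call of PROBE$(i,m)$ has region $\{y\in U\mid y_i<t,\ y_j\le m_j\ (j\neq i)\}$. If $t<\infty$, the witness satisfies $w\notin D$, $w_i=t$ and $w_j\le m_j$ for $j\ne i$.

iii. If $k=\infty$, repeats and exceptional probes together number at most $C$. If $k<\infty$, no probe is exceptional.

*Proof.* A confirmation fails exactly when some outcome is strictly below $y$. The returned outcome is then strictly below $y$ and lies in $D$, which gives i. In ii, only $w\notin D$ needs proof.

Let $k=\infty$. A witness lies outside $D(T)\supseteq D$. An outcome $w$ causing a repeat lies in $D$: an outcome $w'<w$ could not belong to a slice in $T$, so it would contradict the optimality of $w$. Each repeat or exceptional probe therefore yields a newly known slice that meets a region of the certificate. Such a slice is among the at most $C$ slices that the certificate returns.

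Let $k<\infty$. The optimal values within a probe are nondecreasing, so $k+1$ different slices meet $[0,w]$. Thus $w$ lies in no region of a $k$-certificate, and in particular not in $D$. □

For two objectives, the staircase of Pareto Leap is already instance optimal once it is built from probes.

**Proposition 3.5.** For $p=2$, one exact method makes at most $2C_\infty$ calls on every instance. For each finite $k$, one makes at most $(k+1)C_k$ calls, each with at most $k$ tabu constraints.

*Proof.* Let $y^0=(0,1)$. Given $y^j$, compute $t=\text{PROBE}(1,y^j)$ and stop if $t=\infty$. Otherwise let $y^{j+1}=(t,s)$, where $s\le y^j_2$ is largest with $(t,s)\in D(S)$. By induction, every point $y\in D$ not covered before probe $j$ has $y_2\le y^j_2$. Hence a terminating run is a certificate.

An outcome strictly below $y^{j+1}$ would lie in the region of probe $j$, so its slice would be known. Thus $y^{j+1}\in D$. Since witnesses lie outside $D$, also $y^{j+1}_1>y^j_1$.

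Assign each $y^j$ to a region of the fixed certificate that contains it. A region containing $y^j$ and a later point $y^{j'}$ contains $y^j\vee y^{j'}$, and hence the witness of probe $j$. So all but at most $C$ probes are exceptional. Lemma 3.4 iii gives both bounds. □

For the rest of this section let $p=3$, and let $\{i,j,j'\}=\{1,2,3\}$. We replace the staircase by a subdivision into two kinds of cells.

**Definition 3.6.** A **cell** is a box $[u,m]\subseteq U$ labelled **anchored** or **floating**, where anchored cells have $u=0$. A **split** consists of points $a,b,c$ with $u\leqq a\leqq b\leqq m$ and $c\in[\ell,b]$, where
$$(\ell,h)=(0,b)\ \text{ for an anchored cell},\qquad (\ell,h)=(a,a)\ \text{ for a floating cell}.$$
For every $i$ we require:

- (S1) some witness $w\leqq m$ has $w_i\le a_i$;
- (S2) $a[i:b_i]\in D$ and $c[i:h_i]\in D$;
- (S3) no $y\in D$ with $y\leqq b$ has $y_i\ge h_i$, $y_j>c_j$ and $y_{j'}>c_{j'}$.

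A split produces four **children**.

| Parent | Central child | Child $i=1,2,3$ |
|---|---|---|
| anchored | floating $[c,b]$ | anchored $[0,\ b[i:c_i]]$ |
| floating | anchored $[0,c]$ | floating $[a[i:c_i],\ c[i:b_i]]$ |

When the Pareto set is a plane, the two kinds of cells correspond to triangles pointing in opposite directions. A split shrinks a triangle and then joins the midpoints of its sides.

**Lemma 3.7.** The children of a split cover $D\cap[a,b]$.

*Proof.* The children of an anchored cell cover all of $[0,b]$. For a floating cell, (S3) says that a point of $D\cap[a,b]$ exceeds $c$ in at most one coordinate. It lies in child $i$ if that coordinate is $i$, and in the central child if there is none. □

The next lemma shows that such midpoints exist for every shape of the Pareto set.

**Lemma 3.8.** Let $\Delta$ be a compact lower set containing all points of $U$ with a zero coordinate. Let $a\leqq b$ satisfy $a[i:b_i]\in\Delta$ for all $i$. For either choice of $(\ell,h)$, some $c\in[\ell,b]$ satisfies (S2) and (S3) with $\Delta$ in place of $D$.

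*Proof.* Take $(i,j,j')$ in cyclic order and put
$$G_i=\{(y_j,y_{j'})\mid y\in\Delta\cap[\ell,b],\ y_i=h_i\}.$$
This set is compact and closed downward in its rectangle. It contains $(b_j,\ell_{j'})$ and $(\ell_j,b_{j'})$. Let $\Gamma_i$ be the closed set of points of $G_i$ that are not strictly below another point of $G_i$. We need $(c_j,c_{j'})\in\Gamma_i$ for all $i$.

For $s\in[\ell_j,b_j]$ let $\varphi(s)=\max\{t\mid(s,t)\in G_i\}$. Then $\{t\mid (s,t)\in\Gamma_i\}$ is the nonempty interval $[\sup_{s'>s}\varphi(s'),\varphi(s)]$, where the empty supremum is $\ell_{j'}$. So the correspondence
$$c\mapsto\{c'\in[\ell,b]\mid (c_j,c'_{j'})\in\Gamma_i\text{ for } i=1,2,3\}$$
has a closed graph and nonempty convex values. By Kakutani's theorem [13], such a correspondence on a compact box has a fixed point. □

It remains to count splits. The witnesses can form a far more complicated set than the certificate, so we charge splits to a few objects lying below all witnesses. To allow open and closed boundaries, add for each $s\in[0,1]$ a symbol $s^+$, with $s<s^+<s'$ for all $s'>s$.

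**Definition 3.9.** An **obstacle** is a triple $v$ of these extended values such that no $y\in D$ has $v\leqq y$. A family of obstacles **explains** a cell $[u,m]$ if, for each witness $w\leqq m$ of the run, some member satisfies $v\leqq w\vee u$.

**Lemma 3.10.** The anchored cell $U$ is explained by at most $3C+1$ obstacles.

*Proof.* Write the regions of the certificate as $\{y\in U\mid y<\rho^r\}$ with extended triples $\rho^r$, ordered so that $\rho^1_3\ge\dots\ge\rho^C_3$. We maintain a list of pairs, starting with $(0,0)$. At step $r$, delete all pairs $q<(\rho^r_1,\rho^r_2)$. If any are deleted, insert $(\rho^r_1,\min q_2)$ and $(\min q_1,\rho^r_2)$, with minima over the deleted pairs. By induction, after step $r$ a point of $[0,1]^2$ is weakly above a listed pair exactly when it is strictly below none of $(\rho^1_1,\rho^1_2),\dots,(\rho^r_1,\rho^r_2)$.

At most $2C+1$ pairs ever appear. Extend a pair by the third coordinate $\rho^r_3$ if it is deleted at step $r$, and by $0$ if it is never deleted. For any $y\in U$, the indices $r$ with $y_3<\rho^r_3$ form an initial segment. It follows that $y$ avoids all regions exactly when it is weakly above one of these triples.

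Since the regions cover $D$, the triples are obstacles, and they account for every nonexceptional witness. The at most $C$ exceptional witnesses lie outside $D$, so we add them as obstacles. □

Define $\Phi(0)=0$ and $\Phi(n)=7n-4$ for $n\ge1$. Define $\Psi(0,r)=\max\{r-1,0\}$ and $\Psi(n,r)=\Phi(n)+r$ for $n\ge1$. Note that $\Psi(n,r+r')\le\Psi(n,r)+r'$.

An obstacle inside an anchored cell also hinders neighbouring cells, and could do so at every level of the subdivision. The next proof controls this by merging obstacles that are far enough from a face into a single one. Families are counted with multiplicity.

**Proposition 3.11.** Consider a finite tree of cells produced by splits, and a cell $[u,m]$ in it. Let $s$ be the number of splits of this cell and its descendants.

i. Suppose the cell is anchored and explained by a family $V$ of $n$ obstacles $v\leqq m$. Then there are families $E_1,E_2,E_3$ of obstacles with
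$$s+|E_1|+|E_2|+|E_3|\le\Phi(n).$$
Every $e\in E_i$ has $e_i\le m_i$, and for every $v\in V$ some $e\in E_i$ has $e\leqq v[i:m_i]$.

ii. Suppose the cell is floating and explained by $V\cup F$, where $|V|=n$, $|F|=r$, and each $v\in F$ has $v_i\le u_i$ for some $i$. Then $s\le\Psi(n,r)$.

*Proof.* We prove both parts by induction from the leaves. If the cell is not split, take $E_i=V$ in part i and use $3n\le\Phi(n)$. Part ii is then trivial.

Suppose the cell is split by $a,b,c$. By (S1), the explaining family has members $v^1,v^2,v^3$ with
$$v^i_i\le a_i.\tag{1}$$
They are not all equal, because $a\in D$ by (S2).

i. Let $V_i$ consist of the $v\in V$ with $v\leqq b[i:c_i]$. Let $V_0$ consist of the other $v\leqq b$, and let $V_*$ be the rest. Every $v\in V_0\cup V_i$ satisfies
$$v_j>c_j\quad\text{and}\quad v_{j'}>c_{j'}.\tag{2}$$
For $V_0$ this holds by definition. For $V_i$, the inequality $v_j\le c_j$ would give $v\leqq c[j':b_{j'}]\in D$. In particular, the five families are disjoint. Put $n_i=|V_i|$ and $d=|V_*|$, and let $\alpha$ count the nonzero numbers among $n_0,\dots,n_3$.

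We claim that $d+\alpha\ge2$. Otherwise, since $n\ge2$, we have $V\subseteq V_0\cup V_i$ for some $i$. Then (1) and (2) give $a_j>c_j$ and $a_{j'}>c_{j'}$, so the point $a[i:b_i]\in D$ violates (S3).

The family $V_i$ explains child $i$. Let $E^i_1,E^i_2,E^i_3$ be the families given by induction, and let $s_i$ count the splits in its subtree.

The central child $[c,b]$ is explained by $V_0$ together with $F=E^1_1\cup E^2_2\cup E^3_3$. Indeed, a witness $w\leqq b$ is weakly above some $v\in V_0\cup\dots\cup V_3$. If $v\in V_i$ with $i\ge1$, then some $e\in E^i_i$ has $e\leqq v[i:c_i]\leqq w\vee c$. Since $e_i\le c_i$ on $E^i_i$, part ii bounds the number of splits in this subtree:
$$s_0\le\Phi(n_0)+\sum_{i=1}^3|E^i_i|.$$

Let $E_i$ consist of $V_*$, $E^j_i$ and $E^{j'}_i$. If $V_0\cup V_i$ is nonempty, add the single triple $e$ with
$$e_i=b_i,\qquad e_j=c_j^+,\qquad e_{j'}=c_{j'}^+.$$
In that case (2) gives $c_j<b_j$ and $c_{j'}<b_{j'}$. If some $y\in D$ had $e\leqq y$, then $y\wedge b$ would violate (S3), so $e$ is an obstacle. By (2), $e\leqq v[i:m_i]$ for all $v\in V_0\cup V_i$. The other members of $E_i$ serve $V_*$, $V_j$ and $V_{j'}$, so $E_i$ has the required properties.

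Each of the nine families supplied by the anchored children has been used exactly once. As $s=1+s_0+\dots+s_3$, we obtain
$$s+\sum_{i=1}^3|E_i|\le 4+3d+\sum_{i=0}^3\Phi(n_i)=7n+4-4(d+\alpha)\le\Phi(n).$$

ii. Call a triple $v$ **low** if $v_i\le a_i$ for some $i$. All members of $F$ are low. No low obstacle or witness is $\leqq c$, since it would then be $\leqq c[i:a_i]\in D$.

Let $V_0$ consist of the $v\in V$ with $v\leqq c$. Among the members of $V\cup F$ with $v\leqq c[i:b_i]$ and $v_i>c_i$, let $L_i$ contain the low ones and $V_i$ the others. These seven families are disjoint. Put $n_i=|V_i|$ and $r_i=|L_i|$.

A witness $w\leqq c$ is not low, so $w\vee u=w$. Hence $V_0$ explains the central child $[0,c]$. Let $E_1,E_2,E_3$ be its families from part i.

Child $i$ has lower corner $u^i=a[i:c_i]$, and it is explained by $V_i$ together with $L_i\cup E_i$. To see this, take a witness $w\leqq c[i:b_i]$ and a member $v\leqq w\vee u$ of $V\cup F$. Then $v\leqq c[i:b_i]$, so $v\in V_i\cup L_i\cup V_0$. In the first two cases $v\leqq w\vee u^i$. In the last, some $e\in E_i$ has $e\leqq v[i:c_i]\leqq w\vee u^i$. Every member of $L_i\cup E_i$ is at most $u^i$ in some coordinate, so induction gives
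$$s\le1+\Phi(n_0)+\sum_{i=1}^3\Psi(n_i,r_i).$$

Put $d=n-\sum_{i=0}^3 n_i$ and $\lambda=r+d-\sum_{i=1}^3 r_i$, both nonnegative. Let $\alpha$ count the nonzero numbers among $n_0,\dots,n_3$, and let $\beta$ count the $i\ge1$ with $n_i=0<r_i$. The bound becomes
$$s\le 7n+r+1-(6d+4\alpha+\beta+\lambda).\tag{3}$$
If $d\ge1$ or $\alpha\ge2$, the right side is at most $\Psi(n,r)$.

Otherwise $d=0$, so $V$ has no low member and $v^1,v^2,v^3\in F$. Thus $r\ge2$. By (1) we have $v^i\notin L_i$, so each $r_i\le r-1$. If $\gamma$ counts the nonzero $r_i$, these two facts give $\gamma+\lambda\ge2$. As $\beta\ge\gamma-\alpha$, the bracket in (3) is at least $2+3\alpha$. If $n=0$, this gives $s\le r-1$. If $n\ge1$, then $\alpha=1$ and $s\le7n+r-4$. □

## 4 Triple Leap Algorithm

The algorithm leaps in all three directions to shrink a cell. It computes a split from the known slices, and confirms that no unknown slice invalidates it.

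**Algorithm 1** Triple Leap.

1. Set $S=\emptyset$. Start a list with the anchored cell $U$.
2. If the list is empty, return $\{z\in S\mid Y(z)\cap D(S)\ne\emptyset\}$. Otherwise remove a cell $[u,m]$.
3. Compute $t_i=\text{PROBE}(i,m)$ for $i=1,2,3$, and set $a=u\vee t$.
4. Unless $a\leqq m$ and $a\in D(S)$, go to Step 2.
5. Set $b_i=\max\{s\in[a_i,m_i]\mid a[i:s]\in D(S)\}$ for $i=1,2,3$.
6. Choose $c$ by Lemma 3.8 with $\Delta=D(S)$.
7. Confirm the six points $a[i:b_i]$ and $c[i:h_i]$. At the first failure, go to Step 4.
8. Add the four children to the list and go to Step 2.

**Theorem 4.1.** Let $p=3$ and let Assumption 2.1 hold.

i. With $k=\infty$, Triple Leap returns exactly the weak Pareto slices after at most $400\,C_\infty$ calls.

ii. With $k<\infty$ and $C_k<\infty$, it does so after at most $400(k+1)C_k$ calls, each with at most $k$ tabu constraints.

*Proof.* Step 8 performs a split. Condition (S1) follows from Lemma 3.4 ii and $t\leqq a\leqq m$. Step 7 verifies (S2). Condition (S3) holds for the set $D(S)$ used in Step 6, and hence for its subset $D$.

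At Step 2, every point of $D$ lies in a listed cell or in the region of a completed call. To see that this persists, let $y\in D\cap[u,m]$. If $y_i<t_i$ for some $i$, a probe covers $y$. Otherwise $a\leqq y$. Then Step 4 passes, Step 5 gives $y\leqq b$, and $y$ lies in a child by Lemma 3.7. A terminating run is therefore a certificate, and the output is correct by Proposition 3.1.

Let $C=C_k$. Apply Proposition 3.11 i to the root in any finite part of the run, using those obstacles of Lemma 3.10 that are $\leqq\mathbf 1$. If the root is split, each $E_i$ is nonempty. So there are at most $\Phi(3C+1)-3=21C$ splits, and hence at most $84C+1$ cells and $252C+3$ probes.

Each failed pass through Step 7 makes a new weak Pareto slice known. There are at most $C$ such slices by Proposition 3.1. Thus the algorithm stops, and it makes at most $6(21C+C)=132C$ confirmations.

For $k=\infty$, each probe costs one call, apart from at most $C$ repeats overall. The total is at most $385C+3$. For finite $k$, each probe costs at most $k+1$ calls. □

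The condition $C_k<\infty$ is necessary for any exact method with such short tabu lists to stop. For example, $C_1=\infty$ whenever two slices share a point of $D$. This is the situation in which [8] obtains infinite sequences of leaps.

Theorem 4.1 does not bound the work on known slices. For semialgebraic data, that work is finite by quantifier elimination. At a fixed resolution, the search needs only the continuous ASF tests of [8].

**Proposition 4.2.** Let $p=3$ and let $N\ge2$ be an integer. A variant of Triple Leap, which examines known slices only by ASF tests, finds a set $S$ containing every weak Pareto slice. If there is a $(1/N)$-robust certificate of length $C$, it makes at most $400C$ calls and $O(C^2\log^2N)$ ASF tests. The final filtering of $S$ in Step 2 is not included.

*Proof.* Let $\pi(y)$ replace each positive coordinate by the largest multiple of $1/N$ strictly below it. Take $k=\infty$, and replace $D$ and $D(S)$ by their preimages $D'$ and $D'(S)$ under $\pi$. These are unions of boxes $[0,m]$ with corners on the grid. The set $D'$ contains $D$ and is covered by the robust certificate.

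Confirm $y$ by confirming $\pi(y)$, and also confirm each outcome that causes a repeat. Either that outcome is in $D'$, so its new slice is returned by the certificate, or a new weak Pareto slice is found. Repeats thus cost at most $4C$ calls. Witnesses lie outside $D'$, so the rest of the analysis applies to $D'$ and gives at most $388C+3$ calls.

Membership in $D'(S)$ takes $|S|=O(C)$ ASF tests, and Steps 4–6 run $O(C)$ times. It suffices to find grid points $b$ and $c$ with $O(\log^2N)$ membership tests. Bisection finds $b$.

For $c$, round $\ell$ up to the grid and use the sets $G_i$ of Lemma 3.8. For a grid value $s\in[\ell_1,b_1]$, let $P(s)$ be the largest pair $(y_2,y_3)$ with $(s,y_2)\in G_3$ and $(y_3,s)\in G_2$. As $s$ decreases, $P(s)$ increases to $(b_2,b_3)$. Draw a monotone grid path from $(\ell_2,\ell_3)$ through these pairs. Let $(c_2,c_3)$ be its last point in $G_1$, and let $c_1$ be the largest $s$ with $(c_2,c_3)\leqq P(s)$. Then $(c_2,c_3)\in\Gamma_1$. Also $P(c_1+1/N)\leqq(c_2,c_3)$ unless $c_1=b_1$, which gives the conditions for $\Gamma_2$ and $\Gamma_3$. Bisect on $s$, evaluating $P$ by bisection, and then bisect on the path. □

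### 4.1 Example

Take the triangle $\{y\in U\mid y_1+y_2+y_3=1\}$ as one slice. Add $M\ge30$ singleton slices at each of the dominated points $(0.2,0.45,0.45)$, $(0.45,0.2,0.45)$ and $(0.45,0.45,0.2)$. With $k=\infty$, the first leap finds the triangle and is repeated. The run continues as follows.

| Cell | Probes | Action |
|---|---|---|
| anchored $U$ | $a=0.2\cdot\mathbf 1$ | split with $b=0.6\cdot\mathbf 1$, $c=0.2\cdot\mathbf 1$ |
| anchored $[0,(0.2,0.6,0.6)]$ and two symmetric cells | $a=(0.2,0.45,0.45)\notin D$ | discard |
| floating $[0.2\cdot\mathbf 1,0.6\cdot\mathbf 1]$ | $a=0.2\cdot\mathbf 1$ | split with $b=0.6\cdot\mathbf 1$, $c=0.4\cdot\mathbf 1$ |
| anchored $[0,0.4\cdot\mathbf 1]$ | $t_1=\infty$ | discard |
| floating $[(0.4,0.2,0.2),(0.6,0.4,0.4)]$ and two symmetric cells | $t_1=\infty$ | discard |

There are 27 probes, one repeat and 12 confirmations. So 40 calls prove that the triangle is the only weak Pareto slice, however large $M$ is.

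## 5 Four or More Objectives

With four objectives, regions can behave like arbitrary rectangles in a plane. Four rectangles meeting at a hidden point may then form the core of a certificate that is short but hard to find.

**Theorem 5.1.** Let $p\ge4$, let $q,L\ge1$ be integers, and put $\eta=2^{-L}/(12q)$. There is a finite family of mixed-integer linear instances with the following properties.

i. Each has at most $q(4L+1)+2$ slices and an $\eta$-robust $3$-certificate of length at most $(p-3)(5q+6)$.

ii. Every method making at most $qL/100$ calls, even a randomized one with unlimited tabu lists, errs with probability above $1/3$ on some instance of the family, for some choice of optimal solutions by the solver.

*Proof.* First let $p=4$. For a rectangle $Q=[\alpha,\alpha']\times[\beta,\beta']\subseteq[0,1]^2$, put
$$Q^-=(\alpha,1-\alpha',\beta,1-\beta'),\qquad Q^+=(\alpha',1-\alpha,\beta',1-\beta).$$
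Nested rectangles give nested boxes $[Q^-,Q^+]$. The **decoys** of $Q$ are the four points $Q^+[i:Q^-_i]$.

For $g=1,\dots,q$, form a chain of squares $Q^g_0\supset\dots\supset Q^g_L$. Start from $Q^g_0=[\frac{3g-2}{3q},\frac{3g-1}{3q}]^2$, and pass to an independent, uniformly random quarter at each step. The last square has side $4\eta$. The slices are:

- the segments $\{(s,1-s,0,0)\}$ and $\{(0,0,s,1-s)\}$, with $0\le s\le1$;
- one singleton for each decoy of each $Q^g_1,\dots,Q^g_L$;
- for each $g$, the singleton $o^g=(Q^g_L)^-+\eta\mathbf 1$, included according to an independent fair coin.

With one binary variable per possible slice, this is a mixed-integer linear program.

A positive point is strictly dominated by a segment exactly when $y_1+y_2>1$ or $y_3+y_4>1$. So no decoy lies in $D$. At $o^g$ both sums equal $1-2\eta$, so no other outcome is $\leqq o^g$. A correct output therefore determines all the coins.

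i. Feasibility calls with the bounds $f_3,f_4\le0$, or $f_1,f_2\le0$, or $f\leqq o^g$ return the segments and the points $o^g$ that are present. With the segments tabu, the four calls with bound $f_i\le\eta$ are infeasible. They cover, with margin $\eta$, the points with a zero coordinate.

Let $(\xi,\zeta)$ be the centre of $Q^g_L$. Cut the strip $[\frac{g-1}q,\frac gq]\times[0,1]$ at this point into four rectangles $P$. For each, make the call with bound $f\leqq P^++\eta\mathbf 1$, with the segments and $o^g$ (if present) tabu. Points of other chains violate the first or second bound. The vector $P^+$ agrees with $(\xi,1-\xi,\zeta,1-\zeta)$ in two coordinates, while each decoy of chain $g$ exceeds that vector by at least $2\eta$ in three. So these calls are infeasible.

A positive $y\in D$ with $(y_1,y_3)\in P$ satisfies $y\leqq P^+$. Hence these at most $5q+6$ calls form an $\eta$-robust certificate.

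ii. Say that $\sigma$ **threads** $Q$ if $\sigma_i(Q^+_i)>\sigma(Q^-)$ for at least two indices $i$. If it does not, some decoy of $Q$ has value $\sigma(Q^-)$, and so is as good as every point of $[Q^-,Q^+]$.

A fixed $\sigma$ threads at most $10M$ squares of an $M\times M$ subdivision of a square. Indeed, threading makes two of the intervals $[\sigma_i(Q^-_i),\sigma_i(Q^+_i))$ intersect. For each $i$ there are $M$ such intervals, pairwise disjoint, indexed by columns if $i\le2$ and by rows otherwise. Two such families have at most $2M-1$ intersecting pairs, which bounds each of the four column–row cases. For indices $1,2$, the intervals move in opposite directions as the column advances, so at most one column qualifies. The same holds for indices $3,4$ and rows. The total is at most $4(2M-1)+2M$.

We now reveal the instance gradually, starting with the squares $Q^g_0$. A chain is **open** until $Q^g_L$ is revealed, at which point its coin is revealed too. Let $Q^g$ be the last revealed square of chain $g$.

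Given a call $\sigma$ while some chain is open, let $\tau^*$ be the least value of $\sigma((Q^g)^+)$ over open chains, attained at $g^*$. An open chain is **active** if $g=g^*$ or $\sigma((Q^g)^-)<\tau^*$. In the latter case, $\sigma_i((Q^g)^-_i)<\tau^*\le\sigma_i((Q^g)^+_i)$ for some $i$. Different chains have disjoint coordinate ranges, so each $i$ accounts for at most one chain. Thus at most five chains are active.

In each active chain, reveal new squares until one is not threaded or the chain ends. Given the past, the $j$th new square is threaded with probability at most $10\cdot2^{-j}$. The expected number of squares revealed by the call is therefore at most
$$5\Big(1+\sum_{j\ge1}\min\{1,10\cdot2^{-j}\}\Big)<27.$$

The solver can answer using revealed slices only. Newly revealed decoys are not tabu. An unrevealed point of an active chain is no better than a decoy of its new unthreaded square. An unrevealed point of an inactive chain has value at least $\tau^*$, and so is no better than the new decoys of chain $g^*$.

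After at most $qL/100$ calls, Markov's inequality shows that all $qL$ squares have been revealed with probability at most $0.27$. Otherwise some coin is still independent of the output. The method thus errs with probability at least $0.73/2>1/3$, and averaging gives the required instance.

For $p>4$, set $f_5=\dots=f_p=f_4$. Every call reduces to a call with four objectives, so ii persists. For i, repeat the certificate with each $f_j$, $j\ge4$, in the role of $f_4$. □

**Corollary 5.2.** For fixed $p\ge2$, an exact method whose number of calls is bounded by a function of $C_\infty$ exists if and only if $p\le3$. In that case the function can be taken linear.

*Proof.* Use Proposition 3.5, Theorem 4.1, and Theorem 5.1 with $q=1$ and $L\to\infty$. □

For $\eta\le(12q)^{-2}$, the lower bound has order $C\log(1/\eta)$, where $C=(p-3)(5q+6)$ bounds the length of the robust certificate. We match this up to a power of $\log C$.

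**Theorem 5.3.** For fixed $p$, there is an exact method that makes $O(C\log^{2p+2}(2C)\log(2/\eta))$ calls on every instance with an $\eta$-robust certificate of length $C$. It knows neither $C$ nor $\eta$.

*Proof.* Use probes with $k=\infty$. Suppose first that we know positive integers $L$ and $M=2^\mu$ with $2^{-L}\le\eta$ and $M\ge2p(p+2)C$. Consider the grid values $2^{-L},2\cdot2^{-L},\dots,1$, and let $\hat y$ be the least grid point with $y\leqq\hat y$. For every $y\in D$, the point $\hat y$ lies in a region of the certificate. So $\hat y\leqq b$, where $b$ is the largest grid point of that region. There are at most $C$ such corners $b$.

To **test** a grid point $m$, run PROBE$(p,m)$. If $m\leqq b$ for a corner $b$, the test covers $[0,m]$ unless the probe is exceptional.

In each coordinate, give every grid value weight one. Put $\theta=(\mu+1)^p$ and run $4pL$ rounds. At the start of a round, partition the values of each coordinate greedily into consecutive blocks, each a singleton or holding at most $1/M$ of the total weight. Two adjacent blocks hold more than $1/M$ of it, so there are fewer than $2M$ blocks. Number them from one. All begin unmarked and without hits.

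While some uncovered $y\in D(S)$ has no $\hat y_i$ in a marked block, confirm $y$. If this succeeds, do the following.

1. Let $h_i$ be the number of the block containing $\hat y_i$.
2. For each $\nu\in\{0,\dots,\mu\}^p$, test the point whose $i$th coordinate is the top of block $2^{\nu_i}\lceil h_i/2^{\nu_i}\rceil$, if these blocks exist.
3. Give one hit to each block $h_i$. Mark any nonsingleton block that has $\theta$ hits.

At the end of the round, double the weights in marked blocks.

We count the iterations with a successful confirmation in one round. Choose a corner $b$ with $\hat y\leqq b$, and let $\beta_i$ be the number of blocks with top at most $b_i$. If $h_i>\beta_i$ for some $i$, block $h_i$ is a nonsingleton containing $b_i$. This happens at most $pC\theta$ times.

Otherwise, take each $\nu_i$ largest such that $[h_i,\beta_i]$ contains a multiple of $2^{\nu_i}$. This multiple is unique and equals $2^{\nu_i}\lfloor\beta_i/2^{\nu_i}\rfloor$. So one tested point $m$ satisfies $y\leqq m\leqq b$ and depends only on $(b,\nu)$. Apart from at most $C$ exceptional probes, each pair $(b,\nu)$ occurs at most once, since $y$ was uncovered.

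Hence there are at most $(p+2)C\theta$ such iterations, and at most $(p+2)C$ marked blocks per coordinate. Each total weight grows by a factor of at most $1+1/(2p)$ per round, and ends at most $2^Le^{2L}<2^{4L}$.

If some $y\in D(S)$ remained uncovered, each round would have doubled the weight of one of its values $\hat y_i$. One of them would reach weight $2^{4L}$, which is impossible. So the run is a certificate. Including repeats and failed confirmations, it makes at most
$$4pL(p+2)C\theta(\theta+1)+2C\le5LM\theta^2=:B(\mu,L)$$
calls.

Without knowledge of $C$ and $\eta$, try all $\mu\ge1$ and all powers of two $L$ in increasing order of $\mu^2B(\mu,L)$. Allow each attempt $B(\mu,L)$ calls, keep $S$ throughout, and stop once $D(S)$ is covered. The attempts with $\mu^2B\le H$ cost at most $\sum_\mu2H/\mu^2<4H$. A suitable pair has $\mu^2B=O(C\log^{2p+2}(2C)\log(2/\eta))$. □

## 6 Conclusion

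Measured in max-type scalarization calls with tabu constraints, the question raised in [8] has a sharp answer. With two or three objectives, leaping identifies the weak Pareto slices within a constant factor of the best exact method on every instance. With four or more objectives this is impossible, and the loss grows logarithmically with the precision of the certificate.

We see two directions for further work. The first is computational: the constant 400 has not been optimized, and we report no numerical experiments. The second concerns stronger solvers. Our lower bounds do not cover methods that use weighted sums or read the algebraic description of the program, and we do not know whether a threshold at three objectives persists for them.
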